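# A Short Proof that Linear Secure Matrix Multiplication Yields Private Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit Private and Secure Matrix Multiplication (PSMM) and Fully Private Matrix Multiplication (FPMM). In these problems one or both factors of a product come from libraries replicated at the workers, and their indices must be hidden from any $T$ colluding workers. Zhu and Li proved that the recovery thresholds of Secure Matrix Multiplication (SMM) with polynomial codes and with Lagrange codes are achievable in both problems, by designing and analysing queries for each of the four cases. We derive all four theorems from one short argument. The master applies the unmodified SMM encoder to the *addresses* of the wanted blocks, and each worker replaces addresses by blocks. Index privacy is then an instance of SMM security, and correctness is an instance of SMM correctness. Assuming as usual that the secrets are independent of the libraries, the argument covers every SMM strategy that encodes each factor by scalar linear combinations of its blocks and independent uniform noise, and decodes from the responses alone. All cost bounds of Zhu and Li are retained.

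## I. Introduction

Large matrix products are often split among many worker nodes. A master node that delegates such a product faces two difficulties: some workers respond late, and some may pool what they receive in order to learn about the task. Coding addresses both. Its main figure of merit is the *recovery threshold*, the number of responses that always suffices for decoding.

We consider two problems of this kind. In *Private and Secure Matrix Multiplication* (PSMM), the master holds a matrix $\mathbf A$ and every worker stores a library $\mathbf B^{(1)},\ldots,\mathbf B^{(V)}$. The master wants $\mathbf A\mathbf B^{(\theta)}$, and no $T$ workers may learn anything about $\mathbf A$ or $\theta$. In *Fully Private Matrix Multiplication* (FPMM), the left factor also comes from a library, and both indices must be hidden.

In the more basic problem of *Secure Matrix Multiplication* (SMM), the master holds both factors and hides their entries. Zhu and Li [1] showed that SMM strategies based on polynomial codes or Lagrange codes lead to PSMM and FPMM strategies with the same threshold. For each problem and each code, they write down query polynomials and expand the encoded library to check that the unwanted matrices align with the noise. They then prove index privacy by an entropy calculation, which uses generalized Cauchy matrices in the Lagrange case. This suggests a question:

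*Can the private strategies be obtained without designing any query, and without a separate analysis of what the queries reveal?*

They can. The master cannot encode the blocks of $\mathbf B^{(\theta)}$, since it does not have them. It can, however, encode the unit vectors that mark their positions in the library. Looking up a block is a linear map, so it may be done after encoding, by the workers. Our contributions are as follows.

- We prove a single reduction from linear SMM (Definition 1) to PSMM and FPMM. Theorems 1–4 of [1] are special cases, and we derive them without using any lemma of [1].
- We retain the cost bounds of [1]. For Lagrange codes built on a bilinear algorithm of rank $R$, we also use $T$ fewer field elements, and the factor $R$ disappears from the workers' cost of encoding the libraries.

### A. Related Work

*Private matrix multiplication.* Strategies for non-colluding workers appear in [2]–[5]. The closest work to ours is [1], from which we take the model, the statements to be proved, and the aim of reproducing the SMM responses. Later papers treat coded libraries [6] and groups of products [7], again through explicitly designed queries. We know of no earlier simplification of the proof in [1].

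*Private information retrieval.* Secret sharing a unit vector and letting each server apply its database to its share is a classical idea [8], [9]. Henry, Huang and Goldberg [10] pack several unit vectors into one ramp sharing. Encoded functions, evaluated locally by the servers, underlie private computation [11], [12] and function secret sharing [13]. Our proof borrows this idea. What we add is that the sharing may be taken to be the SMM encoder itself, after which nothing specific to the code remains to be checked.

*Linear secure matrix multiplication.* Definition 1 is a slight relaxation of the framework of Makkonen and Hollanti [14]. Lemma 1 is the standard masking argument [14]–[16]. Lagrange codes are from [16], and their use with bilinear algorithms for SMM is from [4]. We write them in a form familiar from packed secret sharing [17].

### B. Organization

Section II states the problems, and Section III sets up linear SMM. Section IV lists the results, which are proved in Sections V and VI. Section VII compares the argument with [1], and Section VIII concludes.

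*Notation.* We write $[n]=\{1,\ldots,n\}$ and $X_{\mathcal K}=(X_i)_{i\in\mathcal K}$. Matrices are over a finite field $\mathbb F_q$. A map applied to an array or tuple acts on each entry.

## II. Problem Formulations

There are $N$ honest-but-curious workers. Throughout, $\mathcal T$ and $\mathcal K$ range over the subsets of $[N]$ of sizes $T$ and $K$, where $1\le T,K\le N$. The master's randomness is independent of all matrices and indices.

### A. Private and Secure Matrix Multiplication

The master has $\mathbf A\in\mathbb F_q^{\lambda\times\omega}$ and $\theta\in[V]$. Each worker stores the library $\mathcal L^{\mathbf B}=(\mathbf B^{(v)})_{v\in[V]}$ of $\omega\times\gamma$ matrices. Worker $i$ receives a randomized encoding $\widetilde{\mathbf A}_i$ of $\mathbf A$ and a randomized query $\mathcal Q_i$ formed from $\theta$. It computes $\widetilde{\mathbf B}_i$ from the query and the library, and returns a function $\mathbf Y_i$ of $(\widetilde{\mathbf A}_i,\widetilde{\mathbf B}_i)$.

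The strategy *achieves recovery threshold $K$* if the following hold for all $\mathcal T$ and $\mathcal K$.

- **Privacy:** $I(\theta;\mathcal Q_{\mathcal T},\widetilde{\mathbf A}_{\mathcal T},\mathcal L^{\mathbf B},\mathbf Y_{\mathcal T})=0$.
- **Security:** $I(\mathbf A;\mathcal Q_{\mathcal T},\widetilde{\mathbf A}_{\mathcal T},\mathcal L^{\mathbf B},\mathbf Y_{\mathcal T})=0$.
- **Correctness:** $H(\mathbf A\mathbf B^{(\theta)}\mid\mathbf Y_{\mathcal K})=0$.

We assume that each of $\theta$ and $\mathbf A$ is independent of $\mathcal L^{\mathbf B}$. This is implicit in [1], since otherwise no strategy could meet the first two constraints.

### B. Fully Private Matrix Multiplication

The workers now also store a library $\mathcal L^{\mathbf A}=(\mathbf A^{(u)})_{u\in[U]}$ of $\lambda\times\omega$ matrices. Worker $i$ receives queries $\mathcal Q_i'$ and $\mathcal Q_i$, formed from $\theta_1\in[U]$ and $\theta_2\in[V]$ respectively. It uses them to compute $\widetilde{\mathbf A}_i$ from $\mathcal L^{\mathbf A}$ and $\widetilde{\mathbf B}_i$ from $\mathcal L^{\mathbf B}$, and responds as before. The constraints become:

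- **Full privacy:** $I(\theta_1,\theta_2;\mathcal Q'_{\mathcal T},\mathcal Q_{\mathcal T},\mathcal L^{\mathbf A},\mathcal L^{\mathbf B},\mathbf Y_{\mathcal T})=0$.
- **Correctness:** $H(\mathbf A^{(\theta_1)}\mathbf B^{(\theta_2)}\mid\mathbf Y_{\mathcal K})=0$.

For the same reason, we assume that $(\theta_1,\theta_2)$ is independent of $(\mathcal L^{\mathbf A},\mathcal L^{\mathbf B})$.

## III. Preliminaries: Secure Matrix Multiplication

Fix partitioning parameters $m\mid\lambda$, $p\mid\omega$ and $n\mid\gamma$. We regard a left factor as an $m\times p$ array of equal-size blocks $\mathbf A_{k,\ell}$, and a right factor as a $p\times n$ array of equal-size blocks $\mathbf B_{\ell,j}$. The product has blocks $\mathbf C_{k,j}=\sum_\ell\mathbf A_{k,\ell}\mathbf B_{\ell,j}$.

A *linear encoder* $f$ turns an array $\mathbf X$ of data blocks and a tuple $\mathbf Z$ of noise blocks into the shares
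$$
f_i(\mathbf X,\mathbf Z)=\sum_s u_{i,s}\mathbf X_s+\sum_t w_{i,t}\mathbf Z_t,\qquad i\in[N],\tag{1}
$$
where $s$ runs over the positions of the array and the $u_{i,s},w_{i,t}\in\mathbb F_q$ are fixed. The coefficients are scalars, so the same encoder accepts blocks of any common size, including vectors.

**Definition 1.** A *linear SMM strategy* with threshold $K$ against $T$ colluding workers is a pair of linear encoders, $f$ for $m\times p$ arrays and $h$ for $p\times n$ arrays, with the following properties.

- **S1 (security).** For every $\mathcal T$ and uniform $\mathbf Z$, the distribution of $f_{\mathcal T}(\mathbf X,\mathbf Z)$ does not depend on $\mathbf X$. The same holds for $h$.
- **S2 (decodability).** For every $\mathcal K$, a fixed function maps $\big(f_i(\mathbf A,\mathbf Z)\,h_i(\mathbf B,\mathbf Z')\big)_{i\in\mathcal K}$ to $\mathbf A\mathbf B$, for all values of $\mathbf A,\mathbf B,\mathbf Z,\mathbf Z'$.

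The block size plays no role in S1. Indeed, (1) treats each coordinate of the blocks separately and with independent noise, so S1 for any one size is equivalent to S1 for scalars.

**Lemma 1.** *An encoder with $T$ noise blocks satisfies S1 if $(w_{i,t})_{i\in\mathcal T,\,t\in[T]}$ is nonsingular for every $\mathcal T$. In particular, this holds if $w_{i,t}=\mu_i\alpha_i^{t-1}$ with nonzero $\mu_i$ and distinct $\alpha_i$.*

*Proof.* For fixed $\mathbf X$, the map $\mathbf Z\mapsto f_{\mathcal T}(\mathbf X,\mathbf Z)$ is a bijection, so these $T$ shares are uniform. In the special case, the matrix is a Vandermonde matrix with rescaled rows. ∎

### A. Secure Matrix Multiplication Based on Polynomial Codes

Take nonnegative integers $a_{k,\ell},b_{\ell,j},c_t,d_t$ and distinct nonzero points $\alpha_1,\ldots,\alpha_N\in\mathbb F_q$. The shares of worker $i$ are the values at $\alpha_i$ of
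$$
f(x)=\sum_{k,\ell}\mathbf A_{k,\ell}x^{a_{k,\ell}}+\sum_{t=1}^T\mathbf Z_tx^{c_t},\qquad
h(x)=\sum_{\ell,j}\mathbf B_{\ell,j}x^{b_{\ell,j}}+\sum_{t=1}^T\mathbf Z'_tx^{d_t}.
$$
The hypotheses of [1] on these parameters are the following.

- **C1.** Each $\mathbf C_{k,j}$ is a coefficient of $f(x)h(x)$, identically in the data and the noise.
- **C2.** The matrices $(\alpha_i^{c_t})_{i\in\mathcal T,\,t\in[T]}$ and $(\alpha_i^{d_t})_{i\in\mathcal T,\,t\in[T]}$ are nonsingular for every $\mathcal T$.

Put
$$
K_P=\max_{k,\ell,t}\{a_{k,\ell},c_t\}+\max_{\ell,j,t}\{b_{\ell,j},d_t\}+1 .
$$
Condition C2 gives S1 by Lemma 1. Since $\deg fh<K_P$, any $K_P$ values determine $fh$, so C1 gives S2 with $K=K_P$.

### B. Secure Matrix Multiplication Based on Lagrange Codes

A *bilinear algorithm of rank $R$* for $(m,p,n)$ consists of linear combinations $\mathbf A_r$ of the $\mathbf A_{k,\ell}$, linear combinations $\mathbf B_r$ of the $\mathbf B_{\ell,j}$, and scalars $\zeta_{r,k,j}$, all over $\mathbb F_q$, such that
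$$
\mathbf C_{k,j}=\sum_{r=1}^R\zeta_{r,k,j}\,\mathbf A_r\mathbf B_r\qquad\text{for all }k,j.\tag{2}
$$
If (2) holds for scalar entries, then each product $\mathbf A_{k',\ell}\mathbf B_{\ell',j'}$ has the same coefficient on both sides, so (2) also holds for blocks.

Take distinct points $\beta_1,\ldots,\beta_R,\alpha_1,\ldots,\alpha_N\in\mathbb F_q$, and put $\pi(x)=\prod_r(x-\beta_r)$. Let $L_r$ be the polynomial of degree less than $R$ that equals $1$ at $\beta_r$ and $0$ at the other $\beta$'s. The shares of worker $i$ are the values at $\alpha_i$ of
$$
f(x)=\sum_r\mathbf A_rL_r(x)+\pi(x)\sum_{t=1}^T\mathbf Z_tx^{t-1},\qquad
h(x)=\sum_r\mathbf B_rL_r(x)+\pi(x)\sum_{t=1}^T\mathbf Z'_tx^{t-1}.
$$
This is the usual Lagrange code: $f$ is uniform among the polynomials of degree less than $R+T$ with $f(\beta_r)=\mathbf A_r$ for all $r$, and likewise for $h$.

The shares have the form (1), and Lemma 1 with $\mu_i=\pi(\alpha_i)\ne0$ gives S1. Any $2R+2T-1$ values determine $fh$, hence the products $f(\beta_r)h(\beta_r)=\mathbf A_r\mathbf B_r$, and hence $\mathbf A\mathbf B$ by (2). This gives S2 with $K=2R+2T-1$.

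## IV. Main Results

All statements refer to the model of Section II, with $T$ colluding workers, partitioning parameters $m,p,n$, and libraries of any size.

**Theorem 1.** *Every linear SMM strategy with threshold $K$ yields a PSMM strategy and an FPMM strategy that achieve recovery threshold $K$, using the same encoders and decoder. Each worker receives $Vpn$ query symbols in PSMM and $Ump+Vpn$ query symbols in FPMM.*

Theorem 1 is proved in Section V for PSMM and in Section VI for FPMM. Applying it to Section III-A gives Theorems 1 and 3 of [1]:

**Theorem 2.** *For any exponents and evaluation points satisfying C1–C2, with $K_P\le N$, there are PSMM and FPMM strategies based on polynomial codes that achieve recovery threshold $K_P$.*

Applying it to Section III-B gives Theorems 2 and 4 of [1]:

**Theorem 3.** *For any bilinear algorithm of rank $R$ for $(m,p,n)$, with $2R+2T-1\le N$ and $q\ge N+R$, there are PSMM and FPMM strategies based on Lagrange codes that achieve recovery threshold $2R+2T-1$.*

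The corresponding constructions in [1] use $q\ge N+R+T$. The two corollaries of [1] follow from Theorem 2 with known choices of exponents, which we verify in the Appendix.

**Corollary 1.** *Let $K=\min\{(m+1)(np+T)-1,\ (n+1)(mp+T)-1,\ 2mpn+2T-1\}$. If $K\le N<q$, then polynomial codes achieve recovery threshold $K$ for both PSMM and FPMM.*

## V. Computation Strategy for Private and Secure Matrix Multiplication

We first show the idea in a small case.

**Example 1.** Let $m=n=T=1$ and $p=V=2$. Use the polynomial code
$$
f(x)=\mathbf A_{1,1}+\mathbf A_{1,2}x+\mathbf Zx^2,\qquad h(x)=\mathbf B_{2,1}+\mathbf B_{1,1}x+\mathbf Z'x^2,
$$
for which $\mathbf A\mathbf B$ is the coefficient of $x$ in $fh$. Give the library blocks $\mathbf B^{(1)}_{1,1},\mathbf B^{(1)}_{2,1},\mathbf B^{(2)}_{1,1},\mathbf B^{(2)}_{2,1}$ the addresses $\mathbf e_1,\ldots,\mathbf e_4$, the unit vectors of $\mathbb F_q^4$.

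For $\theta=2$, the master writes addresses in place of blocks in $h$. It sends worker $i$ the vector $\mathbf e_4+\mathbf e_3\alpha_i+\mathbf z\alpha_i^2$, with $\mathbf z$ uniform in $\mathbb F_q^4$. This is an SMM share, so it reveals nothing. The worker combines its four blocks with the four received coefficients and obtains $\mathbf B^{(2)}_{2,1}+\mathbf B^{(2)}_{1,1}\alpha_i+\mathbf Z'\alpha_i^2$, with the same $\mathbf Z'$ for every $i$. This is a share of $\mathbf B^{(2)}$.

### A. General Strategy

Let $(f,h)$ be a linear SMM strategy, and let $\{\mathbf e_{v,\ell,j}\}$ be the standard basis of $\mathbb F_q^{Vpn}$. Every worker knows the linear *lookup map* $\Phi$ defined by
$$
\Phi(\mathbf e_{v,\ell,j})=\mathbf B^{(v)}_{\ell,j}.
$$
The master knows the $p\times n$ *address array* $\mathbf E^{(\theta)}=(\mathbf e_{\theta,\ell,j})_{\ell,j}$. By definition, $\Phi(\mathbf E^{(\theta)})=\mathbf B^{(\theta)}$.

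The master encodes the pair $(\mathbf A,\mathbf E^{(\theta)})$ as in SMM. It draws independent uniform noise tuples $\mathbf Z$ and $\mathbf z$, the latter with entries in $\mathbb F_q^{Vpn}$, and sends
$$
\widetilde{\mathbf A}_i=f_i(\mathbf A,\mathbf Z),\qquad \mathcal Q_i=h_i(\mathbf E^{(\theta)},\mathbf z).
$$
Worker $i$ sets $\widetilde{\mathbf B}_i=\Phi(\mathcal Q_i)$ and returns $\mathbf Y_i=\widetilde{\mathbf A}_i\widetilde{\mathbf B}_i$.

### B. Correctness, Security and Privacy

*Proof of Theorem 1 for PSMM.* A linear map commutes with the linear combination (1), so
$$
\widetilde{\mathbf B}_i=\Phi\big(h_i(\mathbf E^{(\theta)},\mathbf z)\big)=h_i\big(\mathbf B^{(\theta)},\Phi(\mathbf z)\big).\tag{3}
$$
The responses are therefore those of the SMM strategy on the input $(\mathbf A,\mathbf B^{(\theta)})$ with noise $(\mathbf Z,\Phi(\mathbf z))$. The tuple $\Phi(\mathbf z)$ need not be uniform, but S2 holds for every noise value. Hence any $K$ responses determine $\mathbf A\mathbf B^{(\theta)}$.

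Now let $M=(\widetilde{\mathbf A}_{\mathcal T},\mathcal Q_{\mathcal T})$, and fix a value of $(\mathbf A,\theta,\mathcal L^{\mathbf B})$. The two components of $M$ are then independent, and by S1 their distributions do not depend on the fixed value. So $M$ is independent of $(\mathbf A,\theta,\mathcal L^{\mathbf B})$.

Let $S$ be either $\theta$ or $\mathbf A$. Since $S$ is independent of $\mathcal L^{\mathbf B}$, the three variables $S,\mathcal L^{\mathbf B},M$ are mutually independent. Everything the coalition sees, including $\mathbf Y_{\mathcal T}$, is a function of $(M,\mathcal L^{\mathbf B})$, and is thus independent of $S$. ∎

### C. Communication Cost and Computation Complexity

Each $\widetilde{\mathbf A}_i$ has $\lambda\omega/(mp)$ entries, and each response has $\lambda\gamma/(mn)$ entries. Normalized by the sizes of $\mathbf A$ and of the product, the upload and download costs are at most $N/(mp)$ and $K/(mn)$. As in [1], the cost of forming and sending queries is not counted, since it does not depend on $\lambda,\omega,\gamma$.

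A worker evaluates $\Phi$ once and multiplies two blocks, which takes $O(V\omega\gamma+\lambda\omega\gamma/(mpn))$ operations.

The master encodes $\mathbf A$ and decodes exactly as in SMM. Multiplication, evaluation at $k$ points, and interpolation of polynomials of degree less than $k$ take $O(\tau(k))$ operations, where $\tau(k)=k\log^2k\log\log k$ [18]. For both codes of Section III, encoding thus costs $O(\lambda\omega\,\tau(N)/(mp))$ and decoding costs $O(\lambda\gamma\,\tau(K)/(mn))$. The Lagrange code adds $O(R\lambda\omega)$ to form the $\mathbf A_r$ and $O(R\lambda\gamma)$ to apply (2). These bounds for the master are those of [1].

## VI. Computation Strategy for Fully Private Matrix Multiplication

We treat the left factor in the same way as the right one. Define the lookup map $\Psi$ on $\mathbb F_q^{Ump}$ by $\Psi(\mathbf e_{u,k,\ell})=\mathbf A^{(u)}_{k,\ell}$, and the address array $\mathbf F^{(\theta_1)}=(\mathbf e_{\theta_1,k,\ell})_{k,\ell}$. With independent uniform noise tuples $\mathbf z'$ and $\mathbf z$, the queries and responses are
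$$
\mathcal Q_i'=f_i(\mathbf F^{(\theta_1)},\mathbf z'),\qquad
\mathcal Q_i=h_i(\mathbf E^{(\theta_2)},\mathbf z),\qquad
\mathbf Y_i=\Psi(\mathcal Q_i')\,\Phi(\mathcal Q_i).
$$

*Proof of Theorem 1 for FPMM.* Applying (3) to each factor gives
$$
\mathbf Y_i=f_i\big(\mathbf A^{(\theta_1)},\Psi(\mathbf z')\big)\,h_i\big(\mathbf B^{(\theta_2)},\Phi(\mathbf z)\big),
$$
so S2 gives correctness. By S1 and the independence of the noises, $M=(\mathcal Q'_{\mathcal T},\mathcal Q_{\mathcal T})$ has the same distribution for every value of the indices and libraries. Hence $(\theta_1,\theta_2)$, $(\mathcal L^{\mathbf A},\mathcal L^{\mathbf B})$ and $M$ are mutually independent. The coalition sees a function of the last two, which proves full privacy. ∎

The download and decoding costs are as in Section V-C. Evaluating $\Psi$ adds $O(U\lambda\omega)$ operations at each worker.

## VII. Comparison with Related Works

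In [1], a query is a new object, modelled on an encoding function and then analysed in its own right. Here a query *is* an SMM share, so its properties are already known. Table I lists the steps that this removes.

**Table I. Steps of the two proofs.**

| Step | Zhu and Li [1] | This paper |
|---|---|---|
| Queries | Query polynomials for each code and each problem | The SMM encoder applied to addresses |
| Correctness | Expansion and regrouping of the encoded library in each case | Identity (3) |
| Index privacy | Entropy calculation on the queries, separate from the security of $\mathbf A$ | Property S1, which also protects $\mathbf A$ |
| Masking for Lagrange codes | Cited lemma on generalized Cauchy matrices | Vandermonde matrix |
| Strategies covered | Polynomial and Lagrange codes | All those in Definition 1, including the linear schemes of [14] |

For polynomial codes, the coordinates of our queries coincide with the evaluated query polynomials of [1]. In that case the protocol is theirs, and only the derivation and proof differ.

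For Lagrange codes the protocols differ. In [1], each worker applies the bilinear algorithm's linear combinations to every library matrix and receives one query symbol per combination. Here those combinations are part of the encoder, so the master applies them to the addresses and the workers never use them. Table II shows the effect for PSMM. For FPMM, the terms for $\mathcal L^{\mathbf A}$ change in the same way.

**Table II. PSMM based on Lagrange codes.**

| | Zhu and Li [1] | This paper |
|---|---|---|
| Recovery threshold | $2R+2T-1$ | $2R+2T-1$ |
| Distinct field elements used | $N+R+T$ | $N+R$ |
| Query symbols per worker | $VR$ | $Vpn$ |
| Worker computation | $O\big(VR\omega\gamma+\frac{\lambda\omega\gamma}{mpn}\big)$ | $O\big(V\omega\gamma+\frac{\lambda\omega\gamma}{mpn}\big)$ |

Our queries are never longer: by (2) with scalar blocks, the linear map $\mathbf B\mapsto(\mathbf B_r)_{r\in[R]}$ is injective, so $pn\le R$. The saving in worker computation could also be obtained in [1] by reordering sums, at an additive cost of $O(VRpn)$.

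## VIII. Conclusion

We proved the four theorems of Zhu and Li by encoding addresses in place of blocks. A linear SMM encoder hides the addresses because it hides every input, and the workers can turn shares of addresses into shares of blocks because lookup is linear. As a result, any recovery threshold achieved by an SMM strategy satisfying Definition 1 is also achievable for PSMM and FPMM with replicated libraries.

## Appendix: Proof of Corollary 1

The exponents below are, up to relabelling, those collected from earlier work in [1, Lemma 2]. They are not needed for Theorems 1–3. For an integer $D\ge np$, set
$$
a_{k,\ell}=(k-1)D+\ell-1,\qquad b_{\ell,j}=jp-\ell,\qquad c_t=(m-1)D+np+t-1 .
$$
We look for $\mathbf C_{k,j}$ at the exponent $\rho=(k-1)D+jp-1$. We have
$$
a_{k',\ell}+b_{\ell',j'}-\rho=(k'-k)D+(j'-j)p+(\ell-\ell').
$$
Since $|\ell-\ell'|<p$ and $|(j'-j)p+\ell-\ell'|<D$, this vanishes exactly when $k'=k$, $j'=j$ and $\ell'=\ell$. The products of data blocks therefore contribute exactly $\mathbf C_{k,j}$ to the coefficient of $x^\rho$. No term containing $\mathbf Z_t$ contributes, because $c_t>\rho$. For C1 it remains to ensure that $a_{k',\ell}+d_t\ne\rho$.

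1. Take $D=np$ and $d_t=c_t$. Then $d_t>\rho$, and $K_P=2mpn+2T-1$.
2. Take $D=np+T$ and $d_t=np+t-1$. Modulo $D$, the difference $a_{k',\ell}+d_t-\rho$ equals $(n-j)p+\ell+t-1$, which lies between $1$ and $D-1$. Here $c_T=mD-1$ and $d_T=D-1$, so $K_P=(m+1)(np+T)-1$.
3. Apply the second choice to $\mathbf B^{\mathsf T}\mathbf A^{\mathsf T}$ and transpose. This exchanges $m$ and $n$, and gives $K_P=(n+1)(mp+T)-1$.

In each case the noise exponents of each encoder are consecutive. For any $N$ distinct nonzero points, the matrices in C2 are then Vandermonde matrices with rescaled rows. Such points exist because $q>N$, and Theorem 2 applies. ∎

## References

[1] J. Zhu and S. Li, "A systematic approach towards efficient private matrix multiplication," arXiv:2201.00646, 2022.

[2] M. Kim and J. Lee, "Private secure coded computation," arXiv:1902.00167, 2019.

[3] M. Aliasgari, O. Simeone, and J. Kliewer, "Private and secure distributed matrix multiplication with flexible communication load," arXiv:1909.00407, 2019.

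[4] Q. Yu and A. S. Avestimehr, "Entangled polynomial codes for secure, private, and batch distributed matrix multiplication: Breaking the 'cubic' barrier," arXiv:2001.05101, 2020.

[5] J. Li and C. Hollanti, "Private and secure distributed matrix multiplication schemes for replicated or MDS-coded servers," arXiv:2106.11214, 2021.

[6] J. Zhu, S. Li, and J. Li, "Information-theoretically private matrix multiplication from MDS-coded storage," arXiv:2205.01505, 2022.

[7] L. Tauz and L. Dolecek, "Fully private grouped matrix multiplication with colluding workers," arXiv:2305.07983, 2023.

[8] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, "Private information retrieval," *J. ACM*, vol. 45, no. 6, 1998.

[9] A. Beimel and Y. Ishai, "Information-theoretic private information retrieval: A unified construction," ECCC Report TR01-015, 2001.

[10] R. Henry, Y. Huang, and I. Goldberg, "One (block) size fits all: PIR and SPIR with variable-length records via multi-block queries," in *Proc. NDSS*, 2013.

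[11] D. Karpuk, "Private computation of systematically encoded data with colluding servers," arXiv:1801.02194, 2018.

[12] N. Raviv and D. A. Karpuk, "Private polynomial computation from Lagrange encoding," arXiv:1812.04142, 2018.

[13] E. Boyle, N. Gilboa, and Y. Ishai, "Function secret sharing," in *Proc. EUROCRYPT*, 2015.

[14] O. Makkonen and C. Hollanti, "General framework for linear secure distributed matrix multiplication with Byzantine servers," arXiv:2205.07052, 2022.

[15] A. Shamir, "How to share a secret," *Commun. ACM*, vol. 22, no. 11, 1979.

[16] Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi, and S. Avestimehr, "Lagrange coded computing: Optimal design for resiliency, security and privacy," in *Proc. AISTATS*, 2019.

[17] M. Franklin and M. Yung, "Communication complexity of secure computation," in *Proc. STOC*, 1992.

[18] J. von zur Gathen and J. Gerhard, *Modern Computer Algebra*, 3rd ed., Cambridge University Press, 2013.
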